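# A short proof, with a corrected remainder, of the mean squared error expansion for integrated squared density derivatives from a contaminated sample

Claude

*Autonomous unpublished manuscript*

**Abstract**

Delaigle and Gijbels (2001) expanded the mean squared error of the deconvolving kernel estimator of an integrated squared density derivative. We give a short proof in which the bias and the variance are both obtained from the second moment of the empirical characteristic function. We assume a band-limited kernel of even order $k$, a density with enough integrable derivatives, and two of their conditions on the deconvolving kernel. Their other hypotheses are not needed. The remainder printed in their theorem requires a correction. If $h$ is the bandwidth and $D$ the diagonal term of the estimator, we show under these assumptions that the mean squared error differs from the asymptotic squared bias by $O(h^{2k+1}+hD^2)$, and that the printed remainder is valid if and only if $D=O(h^k)$. An example shows that their hypotheses allow it to fail.

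*Key words and phrases:* deconvolution, empirical characteristic function, integrated squared derivatives, mean squared error, Plancherel's identity.

## 1 Introduction

Plug-in bandwidth selectors require estimates of $\theta_r=\int\{f_X^{(r)}\}^2$. For error-free data, kernel estimators of this quantity were studied by Hall and Marron (1987) and Jones and Sheather (1991). Delaigle and Gijbels (2001), abbreviated DG below, treated data observed with additive noise. Their main result, Theorem 1, approximates the mean squared error by the asymptotic squared bias. Its proof uses five lemmas, Taylor expansions of the density, and repeated integration by parts in five-fold integrals.

The purpose of this paper is to replace that proof by a short one. The estimator is a weighted integral of $|S_n|^2$, where $S_n(t)=\sum_{j\le n}e^{itY_j}$. The formula for $\mathrm E|S_n|^2$ gives its bias. Its variance is controlled by a single row of the underlying double sum, and the same formula, now for $\mathrm E|S_{n-1}|^2$, bounds that row. Error densities of all types are handled together.

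DG's Theorem 1 is not correct exactly as printed: for small bandwidths the variance exceeds the stated remainder. Under a subset of DG's assumptions, we prove the expansion with a remainder that is always valid, and we prove the printed formula in every case in which it is true. We also recover their two propositions on the bias and the variance. Their conclusion that the variance is small compared with the terms of the squared bias stands. All references to DG are to the discussion paper; we have not compared it with the journal version, Delaigle and Gijbels (2002).

Several ingredients come from earlier work. Wu (1995), among others, estimated $\theta_r$ through the empirical characteristic function of error-free data. Butucea (2007) studied $\int f_X^2$ under additive noise, with the sinc kernel and the diagonal removed. She computed the bias by Plancherel's identity, and the variance by Hoeffding's decomposition and a localization argument. See also Giné and Nickl (2008) for direct observations.

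The closest arguments are those of Schluttenhofer and Johannes (2020, Proposition 2.1) and Neubert, Comte and Johannes (2024, Lemma 3.1), for circular and multiplicative errors. Our inequality (3.3) has the same form as theirs, and inequality (A.2) is their tool. They bound the two variance components of a $U$-statistic separately, whereas we need one bound and no decomposition. The reduction to one row is an elementary form of the idea of Efron and Stein (1981), whose inequality was applied to quadratic Fourier functionals by Singh, Sriperumbudur and Póczos (2018). None of these results is assumed below.

Section 2 writes the estimator in the frequency domain. Section 3 states the results, and Section 4 gives the counterexample. All proofs are in the Appendix.

## 2 The estimator

Let $Y_1,\dots,Y_n$ be independent copies of $Y=X+Z$, where $X$ and $Z$ are independent, $X$ has density $f_X$, and the known characteristic function $\varphi_Z$ has no zeros. Fix an integer $r\ge1$. Let $K$ be a real symmetric kernel whose Fourier transform $\varphi_K(t)=\int e^{itx}K(x)\,dx$ has compact support, and let $h\to0$ as $n\to\infty$. The deconvolving kernel estimator (Stefanski and Carroll, 1990) is

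$$\widehat f_X(x)=\frac1{nh}\sum_{j=1}^nK_Z\Big(\frac{x-Y_j}h\Big),\qquad K_Z(x)=\frac1{2\pi}\int e^{-itx}\frac{\varphi_K(t)}{\varphi_Z(t/h)}\,dt,$$

and DG estimate $\theta_r$ by $\widehat\theta_r=\int\{\widehat f_X^{(r)}\}^2$.

The function $\widehat f_X^{(r)}$ has Fourier transform $(-it)^r\varphi_K(ht)S_n(t)/\{n\varphi_Z(t)\}$. Plancherel's identity therefore gives

$$\widehat\theta_r=\frac1{n^2}\int w(t)\,|S_n(t)|^2\,dt,\qquad w(t)=\frac{t^{2r}\varphi_K(ht)^2}{2\pi|\varphi_Z(t)|^2}.\tag{2.1}$$

The weight $w$ is even, nonnegative, continuous and compactly supported. As in DG, put

$$A_h=\int\frac{t^{2r}\varphi_K(t)^2}{|\varphi_Z(t/h)|^2}\,dt,\qquad B_h=\int\frac{t^{4r}\varphi_K(t)^4}{|\varphi_Z(t/h)|^4}\,dt.$$

Two quantities govern the results:

$$D=\frac{A_h}{2\pi nh^{2r+1}}=\frac1n\int w,\qquad V=\frac{B_h}{n^2h^{4r+1}}=\frac{4\pi^2}{n^2}\int w^2.\tag{2.2}$$

The first is the non-random diagonal term of $\widehat\theta_r$. The second will be the order of its variance. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$.

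## 3 Mean squared error and the bandwidth

Write $\mu_{K,j}=\int x^jK(x)\,dx$, and let $*$ denote convolution. We use the following conditions.

**Condition A.** For an even integer $k\ge2$, we have $\int(1+|x|^{k+1})|K(x)|\,dx<\infty$, $\mu_{K,0}=1$, and $\mu_{K,j}=0$ for $0<j<k$. The function $\varphi_K$ vanishes outside $[-B,B]$.

**Condition B.** With DG's numbering,

- (B2) $\kappa_h=\int|K*K_Z|$ satisfies $\kappa_h^2=o(n^{-1}h^{-4r-1}B_h)$, that is, $\kappa_h^2=o(nV)$;
- (B3) $H=K_Z^{(r)}*K_Z^{(r)}$ satisfies $\int|z|H(z)^2\,dz=O(B_h)$.

**Condition C.** The derivatives $f_X^{(j)}$ exist and are integrable for $j\le m=\max(r+k+1,\,2r+1)$.

Each of these is among the assumptions of DG. They also require (B1), namely $A_h=o(nh^{2r+1})$, and a list of further boundedness, integrability and decay conditions on $f_X$, $K$, $K_Z$ and their derivatives, including their Condition D. We use none of these.

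### 3.1 Expansion of the mean squared error

DG's approximations to the bias and the mean squared error are

$$\mathrm{ABias}=(-1)^{k/2}\frac{2h^k}{k!}\mu_{K,k}\,\theta_{r+k/2}+D,\qquad \mathrm{AMSE}=\mathrm{ABias}^2.$$

Under their conditions and the additional hypothesis

$$B_h=o\big(n^2h^{4r+2k+1}+h^{-1}A_h^2+nh^{2r+k}A_h\big),\tag{3.1}$$

their Theorem 1 asserts that

$$\mathrm{MSE}[\widehat\theta_r]=\mathrm{AMSE}+O(h^{2k+1})+O\Big(\frac{h^k}n\Big)+O\Big(\frac{A_h}{nh^{2r-k}}\Big)+O\Big(\frac{A_h}{n^2h^{2r+1}}\Big).\tag{3.2}$$

We begin with the bias and an upper bound for the variance.

**Proposition 1.** *Under Conditions A and C,* $\mathrm{Bias}[\widehat\theta_r]=\mathrm{ABias}+O(h^{k+1}+n^{-1})$.

**Proposition 2.** *Under Conditions A and C, $M=\sup f_Y$ is finite, and for all $n\ge2$ and $h>0$,*

$$\mathrm{var}[\widehat\theta_r]\le\frac{8\pi M}n\int w^2\Big(\frac1n+|\varphi_Y|^2\Big).\tag{3.3}$$

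*If Condition B also holds, then $\mathrm{var}[\widehat\theta_r]=O(hD^2)$.*

The next result contains DG's Proposition 2. In Theorem 1 it is needed only for the negative statement (iii).

**Proposition 3.** *Under Conditions A, B and C,*

$$\mathrm{var}[\widehat\theta_r]=\frac V\pi\int f_Y^2+o(V)\asymp hD^2.$$

**Theorem 1.** *Assume Conditions A, B and C.*

*(i) We have*

$$\mathrm{MSE}[\widehat\theta_r]=\mathrm{AMSE}+O(h^{2k+1}+hD^2).\tag{3.4}$$

*(ii) If $D=O(h^k)$, then (3.2) holds, and its first remainder term alone suffices.*

*(iii) If $D$ is not $O(h^k)$, then (3.2) is false.*

**Remark 1.** Dividing (3.1) by $n^2h^{4r+1}$ turns it into $V=o\{(h^k+D)^2\}$. This makes the variance small compared with the terms of AMSE, but not compared with the remainders in (3.2), which is why a correction is needed. Hypothesis (3.1) is in fact redundant, since (B3) implies $V\asymp hD^2$ (Lemma A.1).

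**Remark 2.** If the two terms of ABias do not cancel, in the sense that $|\mathrm{ABias}|\asymp h^k+D$, then (3.4) gives $\mathrm{MSE}[\widehat\theta_r]=\mathrm{AMSE}\,\{1+O(h)\}$.

### 3.2 The usual bandwidths

A bandwidth that makes ABias vanish, as DG recommend, satisfies $D=O(h^k)$. Under Conditions A, B and C it is therefore covered by Theorem 1(ii).

For the ordinary smooth and supersmooth errors of Fan (1991), with the bandwidths of DG's Corollary 1, inequality (3.3) lets us dispense with Condition B, subject to $k\le 2r$ in the ordinary smooth case. Below, $d_0,\beta,\gamma$ are positive constants and $\beta_0$ is real.

**Corollary 1.** *Assume Conditions A and C, and one of the following.*

*(i) $|\varphi_Z(t)|\ge d_0|t|^{-\beta}$ for large $|t|$, $k\le2r$, and $h\asymp n^{-1/(2r+2\beta+k+1)}$.*

*(ii) $|\varphi_Z(t)|\ge d_0|t|^{\beta_0}\exp(-|t|^\beta/\gamma)$ for large $|t|$, and $h=dB(2/\gamma)^{1/\beta}(\ln n)^{-1/\beta}$ with $d>1$.*

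*Then $\mathrm{MSE}[\widehat\theta_r]=\mathrm{AMSE}+O(h^{2k+1})$.*

## 4 A counterexample

Case (iii) of Theorem 1 can occur under all the hypotheses of DG. Take $r=k=2$ and $h=n^{-1/10}$. Let $X$ be standard normal, and let $Z$ be Laplace with $\varphi_Z(t)=(1+t^2)^{-1}$. Let $\varphi_K(t)=\exp\{-t^2/(1-t^2)\}$ for $|t|<1$, and $\varphi_K(t)=0$ otherwise.

Then $K$ is a symmetric second-order kernel and $K_Z=K-h^{-2}K''$. Since $f_X$, $K$ and $K_Z$ are Schwartz functions, DG's Conditions A, C and D hold. The formulas for $\varphi_Z$ and $K_Z$ give

$$A_h\asymp h^{-4},\qquad B_h\asymp h^{-8},\qquad \kappa_h=O(h^{-2}),\qquad\int|z|H(z)^2\,dz=O(h^{-8}).$$

The last relation is (B3). Condition (B1) holds because $nh^5=h^{-5}$. Condition (B2), for $\kappa_h$ as well as $\kappa_h^2$, holds because $n^{-1}h^{-9}B_h\asymp h^{-7}$. Hypothesis (3.1) holds because $h^{-1}A_h^2\asymp h^{-9}$.

Here $D\asymp h$, which is not $O(h^2)$. By Propositions 1 and 3,

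$$\mathrm{MSE}[\widehat\theta_2]-\mathrm{AMSE}=\mathrm{var}[\widehat\theta_2]+O(h^4)\asymp h^3.$$

The four remainders in (3.2) are of orders $h^5$, $h^{12}$, $h^4$ and $h^{11}$, so (3.2) fails.

## A Appendix

The proof of Theorem 1(i) and (ii) consists of Sections A.1 and A.2. The converse and the corollary are proved in Section A.3.

### A.1 Preliminary results

Condition C gives $|\varphi_X(t)|=O\{(1+|t|)^{-m}\}$. Hence $\varphi_Y=\varphi_X\varphi_Z$ is integrable and $M=\sup f_Y<\infty$. Moreover $\int|t|^p|\varphi_X|^2<\infty$ for $0\le p\le\max(2r+k+1,4r)$, and $\theta_j=(2\pi)^{-1}\int t^{2j}|\varphi_X|^2$ for $j<m$.

Expanding the square gives

$$\mathrm E|S_n(t)|^2=n+n(n-1)|\varphi_Y(t)|^2.\tag{A.1}$$

From $f_Y\le M$ and Plancherel's identity, for $\psi\in L_1\cap L_2$,

$$\mathrm E\Big|\int\psi(t)e^{itY}dt\Big|^2\le2\pi M\int|\psi|^2.\tag{A.2}$$

**Lemma A.1.** *Under Conditions A, B and C, (i) $n^{-1}\int w^2|\varphi_Y|^2=o(V)$, and (ii) $V\asymp hD^2$.*

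*Proof.* (i) The Fourier transform of $K*K_Z$ at $ht$ is $\varphi_K(ht)^2/\varphi_Z(t)$, and its modulus is at most $\kappa_h$. Thus $2\pi w|\varphi_Y|\le\kappa_ht^{2r}|\varphi_X|$. It follows that $\int w^2|\varphi_Y|^2\le\kappa_h^2\theta_{2r}/(2\pi)$, which is $o(nV)$ by (B2).

(ii) By (2.2) we must show that $B_h\asymp A_h^2$. The Cauchy–Schwarz inequality gives $A_h^2\le2B\,B_h$. For the other direction, the Fourier transform of $H$ has modulus $t^{2r}\varphi_K(t)^2|\varphi_Z(t/h)|^{-2}$, so $|H|\le A_h/(2\pi)$ and $\int H^2=B_h/(2\pi)$. By (B3) and Markov's inequality, some fixed interval $[-a,a]$ carries at least half of $\int H^2$ for all large $n$. Hence $B_h/(2\pi)\le4a\{A_h/(2\pi)\}^2$. □

### A.2 Proofs of the main results

**Proof of Proposition 1.** By (2.1) and (A.1),

$$\mathrm E\widehat\theta_r=D+\Big(1-\frac1n\Big)\frac1{2\pi}\int t^{2r}\varphi_K(ht)^2|\varphi_X(t)|^2\,dt.$$

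Condition A and Taylor's formula give

$$\varphi_K(u)^2=1+(-1)^{k/2}\frac{2u^k}{k!}\mu_{K,k}+O(|u|^{k+1}).$$

This holds uniformly on the real line, since for $|u|\ge1$ it follows from the boundedness of $\varphi_K$. Substitute $u=ht$ and integrate, using $\int|t|^{2r+k+1}|\varphi_X|^2<\infty$. □

**Proof of Proposition 2.** Put $T_{ij}=\int w(t)e^{it(Y_i-Y_j)}dt$. These variables are real and symmetric in $(i,j)$ because $w$ is even, and $n^2\widehat\theta_r=n\int w+2\sum_{i<j}T_{ij}$. Consider the last row,

$$U=\sum_{j<n}T_{nj}=\int w(t)\,\overline{S_{n-1}(t)}\,e^{itY_n}\,dt.$$

Terms with no common index are independent. Two distinct terms with a common index lie together in exactly one of the $n$ rows $\sum_{j\ne i}T_{ij}$, and each single term lies in two rows. Adding the variances of the rows therefore gives

$$\mathrm{var}\sum_{i<j}T_{ij}=n\,\mathrm{var}\,U-\binom n2\mathrm{var}\,T_{12}\le n\,\mathrm EU^2.\tag{A.3}$$

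Apply (A.2) to $Y_n$, conditionally on the other observations, and then (A.1):

$$\mathrm EU^2\le2\pi M\int w^2\,\mathrm E|S_{n-1}|^2\le2\pi M\int w^2\big(n+n^2|\varphi_Y|^2\big).$$

Since $\mathrm{var}[\widehat\theta_r]\le4n^{-3}\mathrm EU^2$, this proves (3.3). Under Condition B, the right side of (3.3) is $O(V)=O(hD^2)$, by (2.2) and Lemma A.1. □

**Proof of Theorem 1(i) and (ii).** Since $|\varphi_Z|\le1$, we have $A_h\ge\int t^{2r}\varphi_K^2>0$. Hence $n^{-1}=O(h^{2r+1}D)=o(hD)$. By Proposition 1, $\rho=\mathrm{Bias}[\widehat\theta_r]-\mathrm{ABias}$ is $O(h^{k+1})+o(hD)$. As $\mathrm{ABias}=O(h^k+D)$,

$$\mathrm{MSE}[\widehat\theta_r]-\mathrm{AMSE}-\mathrm{var}[\widehat\theta_r]=\rho\,(2\,\mathrm{ABias}+\rho)=O(h^{2k+1}+hD^2).\tag{A.4}$$

Proposition 2 now gives (i). If $D=O(h^k)$, then $hD^2=O(h^{2k+1})$, which gives (ii). □

### A.3 Proofs of the complementary results

**Proof of Proposition 3.** Expanding $\mathrm{var}\,U$ in the equality (A.3) yields the formula of Hoeffding (1948),

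$$\mathrm{var}[\widehat\theta_r]=\frac{2(n-1)}{n^3}\big\{\mathrm{var}\,T_{12}+2(n-2)\,\mathrm{cov}(T_{12},T_{13})\big\}.$$

Let $G=\mathrm E(T_{12}\mid Y_1)=\int w\,\overline{\varphi_Y}\,e^{itY_1}dt$. Both $\mathrm{cov}(T_{12},T_{13})=\mathrm{var}\,G$ and $(\mathrm ET_{12})^2=(\mathrm EG)^2$ lie between $0$ and $\mathrm EG^2$. The latter is $o(nV)$ by (A.2) and Lemma A.1(i). Hence

$$\mathrm{var}[\widehat\theta_r]=2(n-1)n^{-3}\,\mathrm ET_{12}^2+o(V).\tag{A.5}$$

The density of $Y_1-Y_2$ is $q(x)=(2\pi)^{-1}\int\cos(tx)|\varphi_Y(t)|^2dt$. Since $\int|t||\varphi_Y|^2<\infty$, there is a constant $c$ with

$$q(0)-c|x|\le q(x)\le q(0)=\int f_Y^2.$$

Define the real functions

$$W(x)=\int w(t)e^{-itx}dt,\qquad \widetilde W(x)=h^{-2r-1}H(x/h)=\int v(t)e^{-itx}dt,$$

where $v(t)=(-1)^rt^{2r}\varphi_K(ht)^2/\{2\pi\varphi_Z(t)^2\}$. They may differ when $Z$ is not symmetric. However, $|v|=w$, so $\int W^2=\int\widetilde W^2=n^2V/(2\pi)$, and

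$$\int\widetilde W^2q=\iint v(s)\overline{v(t)}\,|\varphi_Y(s-t)|^2\,ds\,dt\le\iint w(s)w(t)\,|\varphi_Y(s-t)|^2\,ds\,dt=\int W^2q=\mathrm ET_{12}^2.$$

The right side is at most $q(0)n^2V/(2\pi)$. The left side is at least $q(0)n^2V/(2\pi)-c\int|x|\widetilde W^2$, and by (B3),

$$\int|x|\widetilde W(x)^2\,dx=h^{-4r}\int|z|H(z)^2\,dz=O(hn^2V).$$

Thus $\mathrm ET_{12}^2=\{q(0)+O(h)\}\,n^2V/(2\pi)$. Insert this in (A.5) and use Lemma A.1(ii). □

**Proof of Theorem 1(iii).** Pass to a subsequence along which $h^k=o(D)$. There $\rho=o(hD)$ and $\mathrm{ABias}=O(D)$, so the middle expression in (A.4) is $o(hD^2)$. Proposition 3 then gives $\mathrm{MSE}[\widehat\theta_r]-\mathrm{AMSE}\asymp hD^2$.

Up to constant factors, the four remainders in (3.2) are $h^{2k+1}$, $h^k/n$, $h^{k+1}D$ and $D/n$. Each is $o(hD^2)$, because $h^k=o(D)$ and $n^{-1}=o(hD)$. □

**Proof of Corollary 1.** Let $L=\max_{|t|\le B/h}|\varphi_Z(t)|^{-1}$ and $\delta=L^2/(nh^{2r+1})$. Then $A_h=O(L^2)$, $B_h=O(L^4)$ and $\int w^2|\varphi_Y|^2=O(L^2\theta_{2r})$. By (2.2) and (3.3),

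$$D=O(\delta),\qquad\mathrm{var}[\widehat\theta_r]=O(h\delta^2+h^{2r+1}\delta).$$

In case (i), $L=O(h^{-\beta})$, so $\delta=O(h^k)$, and $h^{2r+1}\delta=O(h^{2k+1})$ because $k\le2r$. In case (ii), $L^2=O(h^{-2|\beta_0|}n^{d^{-\beta}})$ with $d^{-\beta}<1$, so $\delta$ tends to zero faster than every power of $h$.

In both cases $D=O(h^k)$ and $\mathrm{var}[\widehat\theta_r]=O(h^{2k+1})$. The result follows from (A.4), whose derivation used only Conditions A and C. □
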